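# Growth Laws for Secret Revelation under Optimal Supervisory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast secrets leak from a finite, partially-observed discrete-event system when the leakage need not be bounded. We use the secret-revelation-time cost of Xie, Yin and Li, with an intruder that knows the supervisor and shares its observations. Suppose that the cost function is constant or decays like a power of the revelation time. We prove that one plus the optimal worst-case cost over $T$ steps equals $T^{\theta+o(1)}$, and that $\theta$ can be computed to any precision when the power is rational. For cost functions bounded away from zero, such as the number of revealed instants, we prove more. The error is polylogarithmic, and a single supervisor attains this rate for all horizons. Every rational number in $[0,1]$ is the exponent of some system, and logarithmic corrections do occur. Whenever $\theta>0$, every finite-state supervisor incurs linear cost. The main tool is a finite parity game in which the players bet against each other's claims about unbounded counters.

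**Index Terms.** Opacity, supervisory control, discrete event systems, optimal control, parity games.

## I. Introduction

A controlled system that runs for a long time may be unable to hide all of its secrets. Its designer then needs to know how quickly they will be lost. We study this question for *opacity* of discrete-event systems (DES), the requirement that an observer never becomes certain of a secret [2], [3].

Infinite-step opacity protects each past instant against all later observations [4]. Enforcement by supervisory control was studied for current-state opacity in [5]. It was studied for infinite-step opacity in [6], assuming that controllable events are observable. Xie, Yin and Li [1] removed this assumption. They also introduced a quantitative problem, in which each revealed instant is charged according to how long it stayed hidden. Their algorithm minimizes the worst-case total charge for cost functions that vanish after finitely many steps. It returns a supervisor only if the optimum is finite.

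This leaves out old secrets that retain some value, and systems whose total cost is necessarily infinite. For such systems the natural objective is the growth of the cost with the horizon $T$. Our contributions are as follows.

- **A growth law.** Let the cost function be $C(k)=k^{-\rho+o(1)}$ with $\rho\ge0$. For every system, the optimal cost has a growth exponent $\theta\in[0,1]$. For rational $\rho$, finite parity games give $\theta$ to any precision (Theorem 1).
- **Nearly optimal supervisors.** For costs bounded away from zero, the optimum is $T^\theta$ up to polylogarithmic factors. For a fixed system, a supervisor attaining this is synthesized in time $2^{O((\log\log T)^2)}$ (Theorem 2). There is also one supervisor that attains it for all horizons (Theorem 3).
- **The possible rates.** For the same costs, every rational exponent in $[0,1]$ occurs (Theorem 4), as does the rate $\sqrt{T\log T}$ (Theorem 5). A finite-state supervisor has bounded or linear cost (Proposition 4). So when $0<\theta<1$, every supervisor built on a finite information structure is worse than optimal by a power of $T$. Such exponents require unobservable controllable events (Corollary 2), which is the setting opened by [1].

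We do not determine whether $\theta$ is always rational when $\rho$ is, and we do not address maximal permissiveness.

Several lines of work are related. Revelation times are evaluated for stochastic systems in [7]. Boundedness in games with counters belongs to the theory of regular cost functions [8], [9], which does not determine growth exponents. The closest results on exponents are the following two. Colcombet, Daviaud and Zuleger [10] compute a rational exponent for the longest word of given value in a max-plus automaton, which is a one-player problem. Ajdarów and Kučera [11] obtain integer degrees for games on vector addition systems, whose counters are never merged or erased in one step. Our problem has two players, merging counters and age-dependent costs. To our knowledge, even the existence of an exponent was unknown for such games.

The proof borrows four standard ideas: following the descendants of non-secret states [12], ordering merging objects by age [13], enforcing constraints by exponentially growing prices [14], and relating priorities to powers of a large number [15].

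Sections II and III give the model and the problem. Section IV describes the flow of information by tokens. Section V introduces the betting game, and Section VI proves the growth laws. Section VII studies which rates occur, and Section VIII concludes.

## II. Preliminary

### A. System Model

A system is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and generated language $\mathcal L(G)$. We write $\delta(s)$ for $\delta(x_0,s)$. The observable events form $\Sigma_o$ and the controllable events form $\Sigma_c$. No relation between these sets is assumed. The natural projection is $P:\Sigma^*\to\Sigma_o^*$.

Let $\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\}$. A supervisor is a map $S:P(\mathcal L(G))\to\Gamma$. The closed-loop language $\mathcal L(S/G)$ consists of the strings of $\mathcal L(G)$ in which each event belongs to $S(P(s))$, where $s$ is the string preceding it. For $A\subseteq X$, put

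$$UR_\gamma(A)=\{\delta(x,s):x\in A,\ s\in(\gamma\setminus\Sigma_o)^*\},\qquad NX_\sigma(A)=\{\delta(x,\sigma):x\in A\}.$$

### B. Secret and Intruder

The secret states form a set $X_S\subseteq X$. As in [1], the intruder knows $G$ and $S$ and observes $\Sigma_o$. Let $\alpha\in P(\mathcal L(S/G))$, and let $\alpha_i$ be its prefix of length $i$. For $i\le t\le|\alpha|$, the delayed state estimate is

$$\hat X(\alpha_i\mid\alpha_t)=\{\delta(s):ss'\in\mathcal L(S/G),\ P(s)=\alpha_i,\ P(ss')=\alpha_t\}.$$

Instant $i$ is *revealed* along $\alpha$ if this set lies in $X_S$ for some $t$. For the least such $t$, the number $t-i$ is its *delay*, called the secret-revelation-time in [1]. Infinite-step opacity says that no instant is ever revealed.

## III. Long-Run Quantitative Control Problem

Let $C:\mathbb N\to(0,\infty)$ be non-increasing. Following [1], let $\mathrm{Cost}(\alpha)$ be the sum of $C(\text{delay})$ over the instants revealed along $\alpha$. Define

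$$J_C(S,T)=\max_{\alpha\in P(\mathcal L(S/G)),\ |\alpha|<T}\mathrm{Cost}(\alpha),\qquad J_C(T)=\min_S J_C(S,T).$$

For $C\equiv1$ we write $L(S,T)$ and $L(T)$. These count revealed instants.

**Definition 1.** The function $C$ has *decay index* $\rho\in[0,\infty)$ if $\log C(k)/\log k\to-\rho$. It is *persistent* if $\inf_k C(k)>0$.

A persistent function has index $0$, and its cost is within constant factors of the count. We therefore state the results for persistent costs in terms of $L$. Every integer-valued cost function in [1] is either persistent or eventually zero.

**Problem 1.** Given $G$ and $C$, determine the growth of $J_C(T)$ and find supervisors that attain it.

**Example 1.** Suppose that each instant relies on one of two alibis, and that a final event can refute both. At each step the supervisor may use the first alibi. Alternatively, it may make all instants relying on the first alibi safe forever, at the price of using the second alibi once. Doing this every $s$ steps exposes about $s+T/s$ instants, so the best rate is $\sqrt T$. Proposition 5 turns descriptions of this kind into systems.

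## IV. Tokens and Their Flow

From now on, "she" is the supervisor and "he" is the environment.

**Definition 2.** A *token game* has a finite state set $Q$, an initial state, and a set $R$ of $m$ *places*, one of which is the *sink* $\bot$. In each round he chooses a move and then she chooses a move, from finite nonempty sets. The state and the two moves determine

- the next state,
- a map $f:R\to R$ with $f(\bot)=\bot$, and
- a place $\iota\in R$.

All tokens move according to $f$, and then one new token is put at $\iota$. Initially there are no tokens. A token created in round $t$ that first occupies $\bot$ in round $t+d$ is *lost with delay $d$*.

We define $J_C(T)$ and $L(T)$ for a token game by charging the tokens lost in the first $T$ rounds.

**Proposition 1.** Every system has a token game with $m=2^{|X|}$ and $|Q|\le2^{|X|+|\Sigma|}+2$ whose strategies correspond to supervisors, with the same cost at every horizon.

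*Proof.* Take $R=2^X$ and $\bot=\emptyset$. Apart from an initial state and an idle state, the states are pairs $(E,\gamma)$ of a current estimate and a decision. At $(E,\gamma)$ he chooses $\sigma\in\Sigma_o\cap\gamma$ with $NX_\sigma(E)\ne\emptyset$, and she chooses $\gamma'\in\Gamma$. Put

$$f(A)=UR_{\gamma'}(NX_\sigma(A)),\qquad E'=f(E),\qquad \iota=UR_{\gamma'}(E'\setminus X_S).$$

The next state is $(E',\gamma')$. In the first round he has a dummy move, $f$ is the identity, and $E'=UR_{\gamma'}(\{x_0\})$. If no $\sigma$ is available, the game idles forever with $f$ the identity and $\iota=X$.

Her strategies are functions of the observations, that is, supervisors. By induction on $t$, the token of instant $i$ is located after $\alpha_t$ at

$$\{\delta(ss'):ss'\in\mathcal L(S/G),\ P(s)=\alpha_i,\ P(ss')=\alpha_t,\ \delta(s)\notin X_S\}.$$

This set is empty exactly when $\hat X(\alpha_i\mid\alpha_t)\subseteq X_S$. So lost tokens are revealed instants, with the same delays. ∎

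Sections V and VI apply to every token game. Only the running times refer to the system.

## V. The Betting Game

The numbers of tokens are unbounded, so we replace them by claims about their orders of magnitude. The opponent may bet against each claim. Bets against a true claim earn little, whereas bets against a false claim can be reinvested and grow exponentially.

### A. Ledgers and Bets

A *ledger* records tokens in *piles*. It starts with one empty *sink pile* at $\bot$. In each round, every pile moves according to $f$, and a new pile with one token is created at $\iota$. Where several piles meet, the oldest *absorbs* the others. The sink pile is the oldest of all. So there are at most $m$ piles between rounds, at most $m+1$ during a round, and at most $m$ absorptions per round. *Resetting* a ledger deletes all piles except the sink pile.

Fix an integer $a\ge1$ and a nonempty list $K$ of integer pairs $(k,b)$ with $0\le k\le a$ and $0\le b\le a+1$. For a large base $N$, the pair stands for the requirement that at most about $N^b$ tokens are lost with delay at most about $N^k$. We keep two ledgers for each pair, so $\ell=2|K|$ ledgers in all.

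**Definition 3.** A position of the *betting game* $\mathcal B(a,K)$ consists of a state of the token game and the following data for each ledger:

- the places of its piles and their order of age;
- for each pile, a *level* $y\in\{0,\dots,a+1\}$ and possibly a bet $w\in\{0,\dots,a\}$ of his;
- possibly a bet $v\in\{0,\dots,a\}$ of hers on the ledger.

The sink pile of a ledger for $(k,b)$ always has level $b$. New piles have level $0$. Initially there are no bets. The players make payments to each other, each with an integer *order*. A round has four steps.

1. He pays a fee of order $0$ and may reset any ledgers. A reset cancels her bet on that ledger.
2. He may place a bet $w$ on any piles, paying order $w$ for each. She may place a bet $v$ on any ledgers, paying order $v$ for each. A new bet replaces the old one. Then, for each ledger carrying a bet $v$, he pays a return of order $v-k-3$.
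3. A round of the token game is played. She may then raise the levels of non-sink piles, which cancels the bets on those piles. She loses at once if some pile is about to absorb a pile of higher level.
4. The absorptions take place. When a pile with level $y$ and bet $w$ absorbs a pile of level $y'$, she pays a return of order $w-y+y'$.

He wins an infinite play if the largest order that she pays infinitely often exceeds, by at least $2$, the largest order that he pays infinitely often. She wins all other infinite plays.

Positions do not record the sizes of piles, and the game does not mention $N$. All orders lie in $[-a-3,a]$. The number of positions and the number of payments per round are at most

$$n=|Q|\big((m+1)^m(a+2)^{2m+1}\big)^{\ell}\qquad\text{and}\qquad p=1+\ell(2m+2),$$

respectively.

Give her payments of order $d$ the priority $2d+1$, and give his the priority $2d+4$. He wins exactly when the largest priority seen infinitely often is odd. So $\mathcal B(a,K)$ is a finite parity game, whose intermediate vertices record the position and the choices made so far in the round.

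We use two known facts. In a finite parity game, one player has a positional winning strategy [16]. With $n'$ vertices and $d'\ge2$ priorities, the winner and such a strategy can be found in time $(n')^{O(\log d')}$ [17].

Now fix any integer

$$N\ge N_0:=8np,$$

and let a payment of order $d$ be worth $N^d$. For a finite sequence of complete rounds, let $U$ be the total that she pays and $V$ the total that he pays.

**Lemma 1.** If she follows a positional winning strategy, then

$$U\le N^2V+N^{a+1}.\tag{1}$$

If he follows a positional winning strategy, then

$$2NV\le U+\tfrac14N^{a+2}.\tag{2}$$

*Proof.* Split the rounds into cycles of at most $n$ rounds and a remainder of fewer than $n$ rounds. Each cycle is reachable and can be repeated forever under the strategy. It therefore satisfies the winner's condition. Let $s$ be the largest order that he pays on a given cycle.

If she is the winner, she pays at most $npN^{s+1}\le N^2\cdot N^s$ on that cycle. If he is the winner, she pays at least $N^{s+2}$, while he pays at most $npN^s\le N^{s+1}/8$. On the remainder, each player pays at most $npN^a\le N^{a+1}/8$. Summing gives (1) and (2). ∎

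### B. From a Winning Strategy to a Supervisor

**Proposition 2.** Suppose that she wins $\mathcal B(a,K)$. For every $N\ge N_0$, she has a strategy in the token game with the following guarantee. For each $(k,b)\in K$, at most $2N^{b+4m}$ tokens are lost with delay at most $N^k$ during the first $N^a$ rounds.

*Proof.* She simulates the betting game and follows her positional winning strategy. His moves in the token game are the real ones. She supplies his other moves by the following rules.

- The two ledgers for $(k,b)$ are reset alternately, one at the start of each round $jN^k+1$ with $j\ge1$.
- He bets $0$ on every pile that carries no bet.
- Once a bet $w<a$ has returned at least $N^{w+3}$, he replaces it by $w+1$ in the next round.

Consider the first $N^a$ rounds.

*Step 1: bets of order $a$ return little.* We bound the three parts of $V$.

- His fees and bets of order $0$ cost at most $N$ per round, hence at most $N^{a+1}$ in total.
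- A bet $v$ of hers lasts at most $2N^k$ rounds, so it returns at most $2N^{v-3}\le N^{v-2}$. Thus $N^2$ times the returns that he pays is at most the cost of her bets.
- His bet $w+1$ follows a return of at least $N^2\cdot N^{w+1}$ on bet $w$. Thus $N^2$ times the cost of his remaining bets is at most the total return on his bets below $a$.

Let $D$ be the total return on his bets of order $a$. The three bounds give $N^2V\le N^{a+3}+U-D$. By (1),

$$D\le N^{a+3}+N^{a+1}\le2N^{a+3}.\tag{3}$$

*Step 2: piles absorb little nominal size.* Call $N^y$ the *nominal size* of a pile of level $y$. Consider a pile during the time that it has level $y$. In one round it absorbs nominal size at most $mN^y$, by the rule in step 3 of the game.

- Under a bet $w<a$, it absorbs nominal size at most $N^{y+3}+mN^y\le2N^{y+3}$.
- Under the bet $a$, it absorbs at most $2N^{y+3}$, by (3).
- Without a bet, it can absorb only in the round in which its level was raised to $y$.

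Each bet occurs at most once at this level, so the total is at most $2(a+2)N^{y+3}$. Now sum over the levels up to $y$ and use $N\ge8(a+2)$. A pile of current level $y$ has absorbed nominal size at most $N^{y+4}/2$ during its life.

*Step 3: nominal size controls true size.* A pile has *height* $0$ if it has absorbed nothing. Otherwise its height is one more than the largest height of a pile that it has absorbed. A pile of level $y$ and height $h$ holds at most $N^{y+4h}$ tokens. This is clear for $h=0$. For $h\ge1$, induction and Step 2 bound the size by

$$1+N^{4(h-1)}\cdot N^{y+4}/2\le N^{y+4h}.$$

Height $h$ is witnessed by piles $\pi_0,\dots,\pi_h$, where $\pi_{i-1}$ absorbs $\pi_i$. These piles are successively younger, and each absorbs its successor before being absorbed itself. So all of them exist when $\pi_h$ is created, and $h\le m$. Hence each sink pile for $(k,b)$ holds at most $N^{b+4m}$ tokens.

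Finally, consider a token lost with delay at most $N^k$. At most one of the two ledgers is reset between its creation and its loss. It is therefore counted in at least one of the two sink piles. ∎

### C. From a Winning Strategy to a Lower Bound

**Proposition 3.** Suppose that he wins $\mathcal B(a,K)$, and let $N\ge N_0$. Every strategy of hers in the token game admits a play and a pair $(k,b)\in K$ such that more than $N^b$ tokens are lost with delay at most $N^{k+5}$ during the first $N^{a+1}$ rounds.

*Proof.* Let him follow his positional winning strategy. She uses the given strategy for her moves in the token game, and makes her other moves as follows.

- Each non-sink pile gets the least level $y\ge0$ for which its size is at most $N^y$, counting the tokens it is about to absorb.
- She bets $0$ on every ledger that carries no bet.
- When a bet $v<a$ has lasted $N^{k+4}$ rounds, she replaces it by $v+1$.

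Stop at the first round in which some sink pile would exceed $N^b$ tokens, and call this an *overflow*. If there is none, stop after $N^{a+1}$ rounds. In every completed round her levels are at most $a+1$, and no pile absorbs one of higher level. Let $U$ and $V$ refer to the completed rounds. We bound the three parts of $U$.

- Her bets of order $0$ cost at most $\ell\le N$ per round, which is at most $N$ times his fee.
- Each of her other bets costs exactly what the preceding bet on that ledger returned.
- While his bet $w$ on a pile of level $y$ is in force, that pile absorbs at most $N^y$ tokens. An absorbed pile of level $y'$ holds more than $N^{y'-1}$ tokens. So the bet returns at most $N^{w+1}$, which is $N$ times its cost.

Hence $U\le NV$, and (2) gives

$$V\le N^{a+1}/4.\tag{4}$$

Each round contributes a fee to $V$. So an overflow occurs within $N^{a+1}$ rounds, say in a ledger for $(k,b)$.

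A bet $a$ on this ledger returns $N^{a-k-3}$ per round. By (4), it lasts at most $N^{k+4}/4$ completed rounds. Thus the ledger never goes more than $(a+1)N^{k+4}\le N^{k+5}$ rounds without a reset, up to and including the overflow. Every token in its sink pile arrived there without an intervening reset, and so has delay at most $N^{k+5}$. ∎

## VI. Solving the Long-Run Problem

### A. Existence and Computation of the Exponent

Propositions 2 and 3 hold for every base $N\ge N_0$, while the winner does not depend on $N$. One finite game therefore controls all large horizons.

**Theorem 1.** If $C$ has decay index $\rho$, then the limit

$$\theta=\lim_{T\to\infty}\frac{\log(1+J_C(T))}{\log T}\in[0,1]$$

exists and depends on $C$ only through $\rho$. For fixed rational $\rho$, it can be computed within error $\varepsilon$ in time $2^{\mathrm{poly}(|\Sigma|,\,2^{|X|},\,1/\varepsilon)}$.

*Proof.* All delays are less than $T$. Replacing $C(d)$ by $(d+1)^{-\rho}$ therefore changes all costs by a factor $T^{o(1)}$, and we assume this form.

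Fix $a\ge1$. For $0\le b\le a+1$, let $K_b$ consist of the pairs

$$(k,b_k),\qquad b_k=\min\{a+1,\ b+\lceil\rho k\rceil\},\qquad 0\le k\le a.$$

She wins $\mathcal B(a,K_{a+1})$, since otherwise Proposition 3 would produce more tokens than rounds. Let $\beta$ be the least $b$ for which she wins, and let $N\ge N_0$.

For the upper bound, use Proposition 2. Assign a lost token of delay $d$ to the least $k\ge0$ with $d\le N^k$. Its cost is at most $N^{-\rho(k-1)}$. Summing over $k$ gives

$$J_C(N^a)\le2(a+1)N^{\beta+4m+1+\rho}.\tag{5}$$

For the lower bound, suppose that $\beta\ge1$ and apply Proposition 3 to $K_{\beta-1}$. The resulting pair has $b_k\le a$, because only $N^{a+1}$ tokens are created. Hence $b_k\ge\beta-1+\rho k$. Each of the more than $N^{b_k}$ tokens costs at least $N^{-\rho(k+6)}$, so

$$1+J_C(N^{a+1})\ge N^{\beta-1-6\rho}.\tag{6}$$

This also holds trivially for $\beta=0$.

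Let $N\to\infty$ with $a$ fixed. The function $J_C$ is non-decreasing, and $(N+1)/N\to1$. So the upper and lower limits $\overline\theta,\underline\theta$ of the ratio in the theorem satisfy

$$\frac{\beta-2-6\rho}{a}\le\frac{\beta-1-6\rho}{a+1}\le\underline\theta\le\overline\theta\le\frac{\beta+4m+1+\rho}{a}.$$

Since $a$ is arbitrary, the limit exists, and

$$|\theta-\beta/a|\le(4m+2+6\rho)/a.$$

It lies in $[0,1]$ because $0\le J_C(T)\le T$.

To compute it, take $a=\lceil(4m+2+6\rho)/\varepsilon\rceil$ and solve the $a+2$ games $\mathcal B(a,K_b)$. Each has $O(a)$ priorities. Including intermediate vertices, each has size $2^{O(|\Sigma|+m\ell\log(a+m))}$, with $\ell=2(a+1)$. The time bound follows from [17]. ∎

### B. Synthesis for Persistent Costs

When delays do not matter, one pair suffices. Let $\beta(a)$ be the least $b$ for which she wins $\mathcal B(a,\{(a,b)\})$. The threshold $N_0=N_0(a)$ is now a polynomial in $a$.

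> **Algorithm 1: Supervisor for horizon $T\ge2$**
>
> 1. Put $N=N_0(\lceil\log_2T\rceil)$, and choose $a$ with $N^{a-1}<T\le N^a$.
> 2. Find $\beta(a)$ and a positional winning strategy for her in $\mathcal B(a,\{(a,\beta(a))\})$.
> 3. Initially and after each observation, simulate one round as in Proposition 2, and issue the decision chosen by that strategy.

**Theorem 2.** Let $\theta$ be the exponent of $L$. There is a constant $c$, depending on the system, such that for all large $T$,

$$T^\theta(\log T)^{-c}\le1+L(T)\le T^\theta(\log T)^{c}.$$

The supervisor of Algorithm 1 attains the upper bound. For a fixed system, it is synthesized in time $2^{O((\log\log T)^2)}$, and $\theta$ can be computed within $\varepsilon$ in time $2^{O(\log^2(1/\varepsilon))}$.

*Proof.* For all $a\ge1$ and $N\ge N_0(a)$, Propositions 2 and 3 give

$$L(N^a)\le2N^{\beta(a)+4m},\qquad 1+L(N^{a+1})\ge N^{\beta(a)-1}.\tag{7}$$

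Letting $N\to\infty$ as before, we get

$$\beta(a)-2\le\theta a\le\beta(a)+4m.\tag{8}$$

Now take $N$ and $a$ from Algorithm 1. Then $N=(\log T)^{O(1)}$ and $N\ge N_0(a)$, and $a\ge3$ for large $T$. By (7) and (8), the supervisor loses at most

$$2N^{\theta a+4m+2}\le2T^\theta N^{4m+3}$$

tokens. Applying (7) and (8) with $a-2$ gives

$$1+L(T)\ge1+L(N^{a-1})\ge N^{\theta(a-2)-4m-1}\ge T^\theta N^{-4m-3}.$$

For a fixed system, the games have size $a^{O(1)}$ and $O(a)$ priorities. They are solved in time $2^{O(\log^2a)}$. Take $a=O(\log T)$ for synthesis, and $a=O(1/\varepsilon)$ in (8) for approximation. ∎

**Corollary 1.** Either $L$ is bounded, or $\theta\ge1/m$. In particular, the optimal count never grows logarithmically.

*Proof.* Suppose that $L$ is unbounded, and put $B=L(T)$. Truncate the number of tokens at each place at $B+1$. Losing more than $B$ tokens becomes a reachability objective on $|Q|(B+2)^m$ configurations. He can force this objective, so he can force it within that many rounds. Hence $T<|Q|(L(T)+2)^m$ for every $T$. ∎

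### C. One Supervisor for All Horizons

A supervisor designed for horizon $T$ may leave large piles exposed at time $T$. We cannot simply restart it with a longer horizon. The next proof carries these piles forward as obligations.

**Theorem 3.** Let $\theta$ be the exponent of $L$. There are a supervisor $S$ and a constant $c$ such that $L(S,T)\le T^\theta(\log T)^c$ for all large $T$.

*Proof.* Assume $\theta<1$, since otherwise any supervisor works. For $q\in Q$ and $F\subseteq R\setminus\{\bot\}$, define a token game as follows. It starts at $q$ and also records the image of $F$ under the maps played. Once that image contains $\bot$, every new token is put at $\bot$. Let $L_{q,F}$ be its optimal count.

Call $(q,F)$ *good* if the exponent of $L_{q,F}$ is at most $\theta$. The initial state with $F=\emptyset$ is good. Put

$$B(T)=\max_{(q,F)\text{ good}}L_{q,F}(3T).$$

Apply Theorem 2 to these finitely many games. It gives $B(T)\le T^\theta(\log T)^{O(1)}$. It also gives $T_0$ such that, for $T\ge T_0$, we have $B(T)<T$ and $L_{q,F}(T)>B(T)$ for every pair that is not good.

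She plays in stages of lengths $T_0,2T_0,4T_0,\dots$. A stage of length $T$ begins with a good pair $(q,F)$. She plays the first $T$ rounds of an optimal strategy for $L_{q,F}(3T)$. This strategy keeps the image of $F$ away from $\bot$ for $2T$ rounds, since otherwise at least $T>B(T)$ tokens would be lost.

Let $q'$ be the state at the end of the stage. Let $F'$ consist of the image of $F$ and all places holding more than $B(T)$ tokens created in this stage. Then $\bot\notin F'$. Continuing the same strategy for $T$ more rounds would keep $F'$ away from $\bot$ and lose at most $B(T)$ new tokens. Hence $L_{q',F'}(T)\le B(T)$. So $(q',F')$ is good, and it begins the next stage.

By induction, tokens in $F'$ are never lost. At most $mB(T)$ tokens of the stage lie outside $F'$. By round $t$, only $O(\log t)$ stages have begun, each of length at most $t+T_0$. Summing proves the claim. ∎

## VII. Which Growth Rates Occur

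### A. Finite-State Supervisors

A supervisor is *finite-state* if a finite automaton reading the observations determines its decisions. The supervisors synthesized in [1] are of this kind.

**Proposition 4.** If $S$ is finite-state, then $L(S,T)$ is bounded or $\Theta(T)$. In particular, it is $\Theta(T)$ whenever the exponent of $L$ is positive.

*Proof.* Suppose that $L(S,T)$ is unbounded, and take a finite play with many lost tokens. For a lost token created in round $i$, record two things: the joint state of the game and of $S$ after that round, and the composition $g_i:R\to R$ of all later maps. With enough lost tokens, two rounds $i<j$ have the same record.

Let $f$ be the composition of the maps in rounds $i+1,\dots,j$. Then $g_j\circ f=g_i=g_j$. These rounds can be repeated any number of times before the rest of the play. The last token of each repetition is then moved by some $g_j\circ f^r=g_j$, and is lost. This gives linear growth. ∎

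**Corollary 2.** If $\Sigma_c\subseteq\Sigma_o$, then $L(T)$ is bounded or $\Theta(T)$.

*Proof.* In this case, whether a string of $\mathcal L(G)$ lies in $\mathcal L(S/G)$ depends only on its projection. So the cost of a feasible observation does not depend on $S$. Disabling all controllable events is therefore optimal at every horizon, and Proposition 4 applies. ∎

### B. Realizing Register Games

A *register game* $H$ has finitely many states and finitely many registers, initially empty. In each round she chooses $u\in\{0,\dots,d\}$, and then he chooses $o$ from a finite nonempty set. With the current state $q$, the triple $e=(q,u,o)$ determines the next state, a partial map $f_e$ on the registers, and a register $\iota_e$. The contents of register $i$ move to $f_e(i)$, or are erased if this is undefined. Then $\iota_e$ receives one token.

The *load* is the total number of tokens in the registers. Let $\Lambda_H(T)$ be the least bound on the load that she can guarantee during $T$ rounds. Move sets that vary with the state can be padded with duplicates.

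**Proposition 5.** For every register game $H$, there is a system with $L(T+2)=\Lambda_H(T)$ for all $T$.

*Proof.* Add a symbol $*$, and extend $f_e$ by sending $*$ and all erased registers to $*$. Add a dummy triple $e_0$ whose next state is the initial state of $H$, with $\iota_{e_0}=*$.

The states of the system are $\top$ and the triples $(e,i,u)$, where $i$ is a register or $*$. The initial state is $(e_0,*,0)$. The non-secret states are $\top$ and the states $(e,\iota_e,0)$.

The controllable events are $c_1,\dots,c_d$. These and one further event $\tau$ are unobservable. The observable events are the pairs $(u,o)$ and $\mathsf{end}$. The transitions are

$$(e,*,0)\xrightarrow{\tau}(e,\iota_e,0),\qquad(e,i,0)\xrightarrow{c_u}(e,i,u),\qquad(e,*,0)\xrightarrow{\mathsf{end}}\top,$$

$$(e,i,u)\xrightarrow{(u,o)}(e',f_{e'}(i),0),\qquad(e,i,u)\xrightarrow{(u',o)}\top\quad(u'<u).$$

Here $e'$ consists of the next state of $e$ and the moves $u,o$. The state $\top$ has a self-loop for every observable event.

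Read a control decision as the largest $u$ for which $c_u$ is enabled, or as $0$ if there is none. Call an observation *regular* if each of its events is a pair $(u,o)$ with this value of $u$. Regular observations are exactly the plays of $H$ under the induced strategy.

Follow the tokens of Proposition 1 along a regular observation with last triple $e$ and current decision $\gamma$. By induction, a token in register $i$ of $H$ has place $UR_\gamma(\{(e,i,0)\})$. The places of erased tokens, and of the token of instant $0$, contain $(e,*,0)$. So nothing is revealed.

There are two feasible ways to leave the regular observations.

- After $(u',o)$ with $u'<u$, every token's place contains $\top$, and nothing is ever revealed.
- After $\mathsf{end}$, exactly the tokens in the registers are lost. The places of all other tokens, including later ones, contain $\top$ forever.

An observation of length less than $T+2$ has room for $T$ rounds of $H$ followed by $\mathsf{end}$. The equality follows. ∎

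Every state of this system has an uncontrollable observable transition. So no supervisor gains by halting it.

### C. Every Rational Exponent

**Theorem 4.** For every rational $\theta\in[0,1]$, there is a system with $1+L(T)=\Theta(T^\theta)$.

*Proof.* For $\theta=0$, take a system without secret states. For $\theta>0$, say that a register game *has rate* $\theta$ if $\Lambda_H(T)=\Omega(T^\theta)$ and one strategy keeps the load after $t$ rounds at $O(t^\theta)$ for all $t$. A single register that is never erased has rate $1$.

We give two constructions from a game $H$ of rate $\theta$. In both we use that he can force load $\Lambda_H(s)$ within $s$ rounds, by determinacy of finite games.

*Rate $\theta/(1+\theta)$.* Add a register $z$ and a move *restart* for her. This move erases the registers of $H$, puts the token in $z$, and returns $H$ to its initial state.

For the upper bound, she lets the $j$-th run of $H$ last $\lceil j^{1/\theta}\rceil$ rounds. During that run the load is $O(j)$, and $\Omega(j^{1+1/\theta})$ rounds have elapsed.

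For the lower bound, let $s=\lceil T^{1/(1+\theta)}\rceil$. In each run he plays to force $\Lambda_H(s)$. Either some run lasts $s$ rounds, or $z$ reaches $\lfloor T/s\rfloor$. Both cases give load $\Omega(T^{\theta/(1+\theta)})$.

*Rate $\eta=1/(2-\theta)$, for $\theta<1$.* Add registers $r,z$ and a new initial state *rest*. A round at rest puts the token in $r$, and she decides whether to remain at rest or start $H$. Each round of $H$ also erases $r$.

In any round of $H$ he may instead *collect*. This moves all registers of $H$ to $z$, erases $r$, puts the token in $r$, and returns to rest. A *cycle* consists of a rest, a run of $H$, and the collecting round.

For the upper bound, a rest beginning in round $t$ lasts $\lceil t^\eta\rceil$ rounds, and she plays her strategy in $H$. Thus $r=O(t^\eta)$ in round $t$. Consider a cycle, possibly unfinished, whose rest is over. Let it occupy the $s$ rounds $t_1,\dots,t_2$. It accounts for $O(s^\theta)$ tokens in $z$ or in the registers of $H$.

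Either $t_1\ge t_2/2$ or $s>t_2/2$, and in both cases $s\ge(t_2/2)^\eta$. Since $\eta(\theta-1)=\eta-1$,

$$s^\theta=s\cdot s^{\theta-1}\le s\,(t_2/2)^{\eta-1}\le2\sum_{t=t_1}^{t_2}t^{\eta-1}.$$

Summing over the cycles bounds the load in round $t$ by $O(t^\eta)$.

For the lower bound, let $s=\lceil T^\eta\rceil$. In each run he forces $\Lambda_H(s)$ and then collects. If some rest lasts $s$ rounds, then $r\ge s$. Otherwise every cycle takes at most $2s$ rounds, and

$$z\ge\lfloor T/(2s)\rfloor\,\Lambda_H(s)=\Omega(T^\eta).$$

The first construction turns rate $1$ into rate $1/2$. In terms of $\omega=\theta/(1-\theta)$, the two constructions are $\omega\mapsto\omega/(1+\omega)$ and $\omega\mapsto\omega+1$. Starting from $\omega=1$, these maps reach every positive rational, by Euclid's algorithm; this is the Calkin–Wilf tree [18]. Proposition 5 finishes the proof. ∎

### D. Logarithmic Corrections

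The last result shows that the polylogarithmic factor in the upper bounds of Theorems 2 and 3 cannot be replaced by a constant.

**Theorem 5.** There is a system with $L(T)=\Theta(\sqrt{T\log T})$.

*Proof.* We use a register game with one state and registers $r_1,r_2,r_3$. She may *keep*, which puts the token in $r_1$. She may instead *flush*, which erases $r_1$ and puts the token in $r_2$. He either accepts her move or overrides it by *collecting*. Collecting moves $r_1$ to $r_3$, erases $r_2$, and puts the token in $r_2$.

A *period* begins in round $1$ and in each collecting round. Number the rounds of each period by $t=1,2,\dots$. Put $\lambda=\sqrt{(\ln T)/T}$, with $T$ large.

For the upper bound, she keeps in round $t$ exactly when $r_1+1\le\lambda t$. Then $r_1\le\lambda t$ throughout, and hence $r_1+r_3\le\lambda T$. Consecutive flushes $t<t'$ in one period satisfy $t'-t>\lambda t'$, so $t'>(1+\lambda)t$. Therefore $r_2=O(\lambda^{-1}\ln T)$. Both bounds are $O(\sqrt{T\log T})$.

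For the lower bound, he collects as soon as round $t$ of a period has ended with $r_1\ge\lambda t$. If the finished periods cover at least $T/2$ rounds, then $r_3\ge\lambda T/2$. Otherwise the last period has more than $T/2$ rounds, and $r_1<\lambda t$ after each of its rounds $t\le T/2$.

In that period, consider an interval $(s,(1+4\lambda)s]$ with $s\ge1/\lambda$ and $(1+4\lambda)s\le T/2$. It contains at least $4\lambda s-1\ge3\lambda s$ rounds. If none were a flush, it would end with $r_1\ge3\lambda s\ge\lambda(1+4\lambda)s$, a contradiction. There are

$$\left\lfloor\frac{\ln(\lambda T/2)}{\ln(1+4\lambda)}\right\rfloor=\Omega(\lambda^{-1}\ln T)$$

disjoint intervals of this form. Hence $r_2=\Omega(\sqrt{T\log T})$. Proposition 5 gives the system. ∎

## VIII. Conclusion

We have shown that the optimal secret-revelation cost has a growth exponent for every finite system and every cost function with a decay index. For rational indices, finite parity games approximate this exponent to any precision. For persistent costs, the law is accurate up to polylogarithmic factors and is attained by a single supervisor. Every rational exponent in $[0,1]$ occurs, and those strictly between $0$ and $1$ require unbounded memory.

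Two questions remain open. The first is whether the exponent is always rational, and exactly computable, for rational decay indices. The second is whether one supervisor attains it at all horizons when the cost is not persistent.
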